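# A Faster Convergence Rate for the Hybrid Algorithm for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid algorithm of Laue (2012) alternates rank-1 updates with local minimization of a low-rank factor. Its known error bound after $i$ iterations is $8C_f/(i+2)$, where $C_f$ is the curvature constant. We prove the bound $\bar C_i/i$ for the same algorithm, where $\bar C_i\le 4C_f$ is a curvature averaged over $i$ orthogonal directions. For smooth convex functions of bounded linear measurements this gives the rate $O(1/i^2)$, independently of the dimension and the number of measurements, and without any growth or rank assumption. The rate is optimal, and it fails without the local minimization.

## 1. Introduction

The subject of this paper is the problem

$$\min f(X)\quad\text{s.t.}\quad X\succeq 0, \tag{1}$$

where $f$ is a convex, differentiable function of a symmetric $n\times n$ matrix. Laue (2012) solves it by maintaining a factorization $X=VV^T$. Each iteration appends a column to $V$ as in (Hazan, 2008), and then moves to a local minimum of $f(VV^T)$. His Theorem 2 bounds the error after $i$ iterations by $8C_f/(i+2)$. Its proof uses only that the local minimization does not increase $f$.

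We show that the local minimization improves the order of convergence. For this we replace $C_f$ by a *mean curvature* $\bar C_i$, which is $O(1/i)$ in the following two settings. Throughout, $A\bullet X=\mathrm{Tr}(A^TX)$, the matrices $A_j$ are symmetric, $\|A\|$ is the spectral norm, and $S_t=\{X\succeq0:\mathrm{Tr}(X)\le t\}$ for a trace bound $t$.

**(M) Bounded measurements.** We have $f(X)=C\bullet X+\phi(A_1\bullet X,\dots,A_m\bullet X)$, where $\|A_j\|\le1$ and $\phi:\mathbb R^m\to\mathbb R$ is convex with
$$\phi(w)\le\phi(z)+\nabla\phi(z)^T(w-z)+\tfrac L2\|w-z\|_\infty^2\quad\text{for all }w,z.$$

**(Q) A quadratic upper bound.** For a form $Q(D)=\sum_j(A_j\bullet D)^2$ and all $X,Y\in S_t$,
$$f(Y)\le f(X)+\nabla f(X)\bullet(Y-X)+\tfrac12Q(Y-X).$$
Here we set $\nu=\|\sum_jA_j^2\|$. We write $\eta_1\ge\eta_2\ge\dots$ for the eigenvalues of $Q$ with respect to the Frobenius norm, continued by zeros.

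Table 1 lists the resulting bounds. Under (M), the number of iterations and the rank needed for error $\varepsilon$ drop from $O(Lt^2/\varepsilon)$ to $O(\sqrt{Lt^2/\varepsilon})$.

*Table 1.* Error after $i$ iterations. The new bounds also hold for the duality gap, and they do not depend on the accuracy of the eigenvector computation.

| Objective | Laue (2012) | Theorem 3 |
|---|---|---|
| finite $C_f$ | $8C_f/(i+2)$ | $\bar C_i/i\le 4C_f/i$ |
| quadratic | $8C_f/(i+2)$ | $\bar C_i/i\le C_f/i$ |
| (M) | $16Lt^2/(i+2)$ | $5Lt^2/i^2$ |
| (Q) | $8\eta_1t^2/(i+2)$ | $\min\{2\nu t^2/i^2,\ t^2/\sum_{j\le i}\eta_j^{-1}\}$ |

We also prove matching lower bounds. The bounds $\bar C_i/i$ and $t^2/\sum_{j\le i}\eta_j^{-1}$ are sharp up to a factor $1-1/i$. Under (M), no method with iterates of rank $i$ can beat the order $1/i^2$, and rank-1 updates alone cannot beat the order $1/i$.

### 1.1. Related Work

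The rate $O(1/i)$ for rank-1 updates is due to Hazan (2008) and Clarkson (2008). Exact eigenvectors halve the middle column of Table 1 (Jaggi, 2013). Other hybrid methods (Zhang et al., 2012; Monteiro et al., 2024) also take their iteration bounds from the Frank-Wolfe step. To our knowledge, no better order was known for the hybrid algorithm.

Faster Frank-Wolfe type methods exist under strong convexity or quadratic growth, with rates that depend on the rank of the solution (Garber, 2016; Allen-Zhu et al., 2017; Ding et al., 2020). The recent method of Garber (2026) converges linearly under quadratic growth if all solutions have the same rank. Without these assumptions its guarantee is $O(1/i)$. Sliding (Lan & Zhou, 2016) saves gradient evaluations but still uses $O(1/\varepsilon)$ rank-1 updates.

A second line of work studies local minima of the factorization of Burer & Monteiro (2003). They are globally optimal if they are rank deficient (Journée et al., 2010). They are also optimal if the number $k$ of columns is large enough and either the cost is generic (Boumal et al., 2016) or the objective is smooth and strongly convex (Zhang, 2022).

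Two ideas from this line are closest to our proof. Zhang et al. (2023) bound the error at a second-order point by the smallest eigenvalue of $V^TV$, which yields $O(\eta_1t^2/k)$. Mei et al. (2017) average the second-order condition over the columns of $V$, and obtain relative error $O(1/k)$ for MaxCut-type programs. Related arguments appear in (McRae, 2025) for matrix sensing and in (arXiv:2612.40367) for other constraints. We weight such an average by the inverse eigenvalues of $V^TV$. The perturbation then becomes isotropic on the range of $V$, and this produces the second factor $1/k$.

**Organization of the Paper.** Section 2 recalls the algorithm and fixes the assumptions. Section 3 gives three applications. The upper and lower bounds are proved in Section 4.

## 2. The Hybrid Algorithm

Write $F(V)=f(VV^T)$. The routine $\mathrm{ApproxEV}(M,\tilde\varepsilon)$ may return any unit vector $v$ with $v^TMv\ge\lambda_{\max}(M)-\tilde\varepsilon$.

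---

**Algorithm 1** Hybrid Algorithm (Laue, 2012)

Let $V_0$ have no columns and let $X_0=0$. For $i=0,1,2,\dots$:

1. *Rank-1 update.* Compute $v_i=\mathrm{ApproxEV}(-\nabla f(X_i),\tilde\varepsilon)$. Choose $\alpha,\beta\ge0$ to minimize $f(\alpha X_i+\beta v_iv_i^T)$, and form $W=[\sqrt\alpha\,V_i,\sqrt\beta\,v_i]$.
2. *Nonlinear update.* Find a local minimum $V_{i+1}\in\mathbb R^{n\times(i+1)}$ of $F$ with $F(V_{i+1})\le F(W)$. Set $X_{i+1}=V_{i+1}V_{i+1}^T$.

---

We assume that Problem (1) has a minimizer $X^*$, with value $f^*$, and that $S_t$ contains $X^*$ and the iterates. Laue defines $t$ through $X^*$ alone, but his inequality (11) also needs $X_i\in S_t$. Any bound on the trace over $\{X\succeq0:f(X)\le f(0)\}$ will do. The curvature constant is

$$C_f=\sup\frac1{\alpha^2}\big(f(Y)-f(X)-\nabla f(X)\bullet(Y-X)\big),$$

taken over $X,Z\in S_t$, $\alpha\in(0,1]$ and $Y=X+\alpha(Z-X)$.

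Laue's bound survives if step 2 makes an arbitrary improvement. Ours uses step 2 as it is stated, and Proposition 7 shows that some such requirement is necessary. An approximate second-order point is enough (Proposition 5).

## 3. Applications

### 3.1. Matrix Completion

Let $\Omega$ be a nonempty symmetric set of off-diagonal positions, with at most $\Delta$ positions in each row. Rectangular problems take this form after the usual block embedding. For $\lambda>0$ consider

$$f(X)=\tfrac12\sum_{(a,b)\in\Omega}(X_{ab}-Y_{ab})^2+\lambda\mathrm{Tr}(X).$$

We may take $t=f(0)/\lambda$, and $C_f=t^2$ however sparse $\Omega$ is. Condition (Q) holds with one matrix $(e_ae_b^T+e_be_a^T)/\sqrt2$ for each unordered pair in $\Omega$. Its square is $(e_ae_a^T+e_be_b^T)/2$. Thus $\nu\le\Delta/2$ and $\eta_1=1$, and Theorem 3 improves the bound $8t^2/(i+2)$ to

$$f(X_i)-f^*\le t^2\min\{1/i,\ \Delta/i^2\}.$$

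### 3.2. Metric Learning

Laue's metric learning objective has the form $f(X)=C\bullet X-\sum_j(a_j^TXa_j)^{1/2}$, where we assume $C\succ0$ and $a_j\ne0$. Its curvature is unbounded, so his theorem does not apply. The gradient at $0$ does not exist either, and we let $v_0$ be arbitrary. In this case plain averaging over columns, as in (Mei et al., 2017), gives

$$f(X_i)-f^*\le|f^*|/i. \tag{2}$$

To prove this, let $V=V_i$ and $d_j=\|V^Ta_j\|$. If $d_j=0$, then $F(V+\rho W)+F(V-\rho W)<2F(V)$ for $W=a_je_1^T$ and small $\rho>0$. This is impossible at a local minimum, so $F$ is smooth near $V$. Stationarity under scaling gives $f(X_i)=-\frac12\sum_jd_j$, which settles $i=1$.

For $i\ge2$, sum the second derivatives of $F$ along $ye_1^T,\dots,ye_i^T$. This gives

$$2i\,y^TCy\ge(i-1)\sum_j(a_j^Ty)^2/d_j\quad\text{for all }y.$$

So $C\succeq\sum_ja_ja_j^T/(2\kappa d_j)$ with $\kappa=i/(i-1)$. Since $\sqrt z\le\kappa d_j/2+z/(2\kappa d_j)$, every $Y\succeq0$ has $f(Y)\ge-\frac\kappa2\sum_jd_j=\kappa f(X_i)$. Taking $Y=X^*$ proves (2).

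### 3.3. Semidefinite Feasibility

Let $m\ge2$, $0<\varepsilon\le1$ and $\|A_j\|\le1$. Suppose that some $Y\succeq0$ of trace one satisfies $A_j\bullet Y\le0$ for $j=1,\dots,m$. The method of Hazan (2008) meets these constraints up to $\varepsilon$ after $O(\log m/\varepsilon^2)$ iterations. Algorithm 1 needs only $\lceil16\sqrt{\log m}/\varepsilon\rceil$.

To see this, set $T=1+2\log m/\varepsilon$ and

$$f(X)=\log\sum_j\exp(A_j\bullet X)+\tfrac12(\mathrm{Tr}(X)-T)^2.$$

This function is coercive on the cone, satisfies (M) with $L=2$, and has $f^*\le f(TY)\le\log m$. Its gradient is $\bar A+(\mathrm{Tr}(X)-T)I$ with $\|\bar A\|\le1$. Because $\nabla f(0)\prec0$, a local minimum of $F$ has $X\ne0$. It also has $\nabla f(X)\bullet X=0$, and hence $|\mathrm{Tr}(X)-T|\le1$. The same holds for $X^*$.

We can therefore take $t=T+1\le5\log m/\varepsilon$. For $i\ge16\sqrt{\log m}/\varepsilon$, Theorem 3 gives

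$$\max_jA_j\bullet X_i\le f(X_i)\le\log m+10t^2/i^2\le2\log m .$$

As $\mathrm{Tr}(X_i)\ge T-1$, the matrix $X_i/\mathrm{Tr}(X_i)$ violates no constraint by more than $\varepsilon$.

## 4. Analysis

We write $x\odot v=xv^T+vx^T$. The second derivative of $f$ at $X$ in direction $D$ is $\nabla^2f(X)[D]$.

### 4.1. The Duality Gap

Let $\sigma(X)=\max\{0,\lambda_{\max}(-\nabla f(X))\}$. The duality gap is

$$g(X)=\max_{Y\in S_t}\nabla f(X)\bullet(X-Y)=t\,\sigma(X)+\nabla f(X)\bullet X,$$

and convexity gives $f(X)-f^*\le g(X)$. The first lemma says that a positive gap at a local minimum forces $f$ to be curved along a whole $k$-dimensional space of directions.

**Lemma 1.** *Let $V\in\mathbb R^{n\times k}$ be a local minimum of $F$ with $X=VV^T\in S_t$. Put $G=\nabla f(X)$ and $\sigma=\sigma(X)$. Then $GV=0$ and $g(X)=t\sigma$.*

*Suppose that $\sigma>0$, and let $v$ be a unit vector with $Gv=-\sigma v$. Then $V^Tv=0$ and $V$ has rank $k$. Moreover, for all small $\rho>0$ there are $M_\rho\in S_t$ and $c_\rho\in(0,1]$ such that for every unit vector $u\in\mathbb R^k$, the matrix $M_\rho+c_\rho\rho\,(Vu)\odot v$ lies in $S_t$ and*

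$$f\big(M_\rho+c_\rho\rho\,(Vu)\odot v\big)-f(M_\rho)\ge\sigma\rho^2-o(\rho^2). \tag{3}$$

*The error term does not depend on $u$.*

*Proof.* We have $0=\nabla F(V)=2GV$. Hence $G\bullet X=0$ and $g(X)=t\sigma$.

Let $\sigma>0$. Then $V^Tv=-V^TGv/\sigma=0$. Also $V\neq0$, since otherwise $F(\rho ve_1^T)=F(V)-\sigma\rho^2+o(\rho^2)$ would contradict local minimality. Put $\tau=\mathrm{Tr}(X)$ and

$$c_\rho=\frac{\tau}{\tau+\rho^2},\qquad M_\rho=c_\rho(X+\rho^2vv^T),\qquad W=\sqrt{c_\rho}\,(V+\rho vu^T).$$

Then $WW^T=M_\rho+c_\rho\rho\,(Vu)\odot v$, and both $WW^T$ and $M_\rho$ have trace $\tau$. As $\rho\to0$, we have $W\to V$ uniformly in $u$, so $f(WW^T)\ge f(X)$ for small $\rho$. On the other hand $M_\rho=X+\rho^2(vv^T-X/\tau)+O(\rho^4)$, so

$$f(M_\rho)=f(X)-\sigma\rho^2+o(\rho^2).$$

This proves (3). If $Vu=0$ for a unit vector $u$, the left side of (3) vanishes, which is impossible. So $V$ has rank $k$. $\square$

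### 4.2. The Mean Curvature

Let $v,x_1,\dots,x_k$ be orthonormal. For a uniformly random $s\in\{\pm1\}^k$, put $x_s=k^{-1/2}\sum_js_jx_j$. The *mean curvature of order $k$* is

$$\bar C_k=\sup\frac1{\alpha^2}\Big(\mathbb E_s\,f(X+\alpha t\;x_s\odot v)-f(X)\Big). \tag{4}$$

The supremum is over all such orthonormal systems, all $\alpha>0$, and all $X$ for which the $2^k$ matrices $X+\alpha t\,x_s\odot v$ lie in $S_t$. Convexity gives $\bar C_k\ge0$. For $k\ge n$ we set $\bar C_k=0$. Like $C_f$, the definition needs no second derivatives.

We will use the $\pi/2$ theorem of Nesterov (1998). It states that if $H,K\in\mathbb R^{m\times m}$ are positive semidefinite and $K_{jj}\le1$ for all $j$, then

$$H\bullet K\le\frac\pi2\max_{w\in\{\pm1\}^m}w^THw. \tag{5}$$

**Lemma 2.** *For every $k\ge1$:*

*(a) $\bar C_k\le4C_f$, and $\bar C_k\le C_f$ if $f$ is quadratic.*

*(b) Under (Q), $\bar C_k\le t^2\min\{\eta_1,\,2\nu/k\}$.*

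*(c) Under (M), $\bar C_k\le\pi^2Lt^2/(2k)\le5Lt^2/k$.*

*Proof.* (a) The matrix $D=t\,x_s\odot v$ equals $Z_+-Z_-$, where $Z_\pm=\frac t2(x_s\pm v)(x_s\pm v)^T\in S_t$. Pairing $s$ with $-s$, it suffices to bound

$$\tfrac12\big(f(X+\alpha D)+f(X-\alpha D)\big)-f(X). \tag{6}$$

For quadratic $f$, this equals $\frac{\alpha^2}2\nabla^2f[Z_+-Z_-]\le\alpha^2C_f$.

If $f$ is twice continuously differentiable, the definition of $C_f$ gives $\nabla^2f(Y)[Z_\pm-Y]\le2C_f$ for all $Y\in S_t$. The square root of the form $\nabla^2f(Y)$ is a seminorm, so $\nabla^2f(Y)[D]\le8C_f$. Hence (6) is at most $4\alpha^2C_f$.

In general, put $f_\delta(X)=\mathbb Ef((1-\delta)X+\delta R)$, where $R$ has a smooth density with compact support in the interior of $S_t$. This function is convex and smooth near $S_t$. Its curvature constant is at most $C_f$, because each affine map $X\mapsto(1-\delta)X+\delta R$ sends $S_t$ into itself. Apply the bound on (6) to $f_\delta$ and let $\delta\to0$.

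(b) The linear term in (Q) has mean zero, so the quotient in (4) is at most $\frac{t^2}2\mathbb E_sQ(x_s\odot v)$. Since $\|x_s\odot v\|_F^2=2$, this is at most $\eta_1t^2$. Also

$$\mathbb E_sQ(x_s\odot v)=\frac4k\sum_j\sum_{l=1}^k(x_l^TA_jv)^2\le\frac4k\sum_j\|A_jv\|^2\le\frac{4\nu}k.$$

(c) Let $z_j=A_j\bullet X$, $B_{jl}=x_l^TA_jv$ and $b=2\alpha t/\sqrt k$. The rows of $B$ have Euclidean norm at most one. The term $C\bullet X$ contributes nothing to (4), so we must bound $\mathbb E_s\phi(z+bBs)-\phi(z)$.

Convolution with a smooth, compactly supported density preserves the assumptions on $\phi$. By passing to the limit we may thus assume that $\phi$ is smooth, with $0\le w^T\nabla^2\phi\,w\le L\|w\|_\infty^2$ everywhere.

Let $\xi\in\mathbb R^k$ be standard Gaussian, and let $s$ be its sign vector. Then $\mathbb E[\xi\mid s]=\sqrt{2/\pi}\,s$. Jensen's inequality gives

$$\mathbb E_s\phi(z+bBs)\le\Phi(\pi b^2/2),\qquad\text{where }\ \Phi(r)=\mathbb E\,\phi(z+\sqrt r\,B\xi).$$

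By Gaussian integration by parts and (5), for $r>0$,

$$\Phi'(r)=\tfrac12\,\mathbb E\big[\nabla^2\phi(z+\sqrt r\,B\xi)\bullet BB^T\big]\le\pi L/4.$$

Therefore $\Phi(\pi b^2/2)-\Phi(0)\le\pi^2Lb^2/8=\alpha^2\pi^2Lt^2/(2k)$. $\square$

### 4.3. Runtime and Convergence Analysis

Together with Lemma 2, the next theorem gives every entry in the last column of Table 1.

**Theorem 3.** *For every $i\ge1$ and every $\tilde\varepsilon\ge0$, the iterate $X_i$ of Algorithm 1 satisfies*

$$f(X_i)-f^*\le g(X_i)\le\frac{\bar C_i}{i}. \tag{7}$$

*In particular $g(X_i)\le5Lt^2/i^2$ under (M), and $g(X_i)\le2\nu t^2/i^2$ under (Q). Under (Q) we also have*

$$g(X_i)\le t^2\Big(\sum_{j=1}^i\frac1{\eta_j}\Big)^{-1}, \tag{8}$$

*where the right side is zero if $\eta_i=0$.*

*Proof.* Apply Lemma 1 to $V=V_i$. There is nothing to prove if $\sigma=0$, so let $\sigma>0$. Then $V$ has a singular value decomposition $Vu_j=\sqrt{\lambda_j}\,x_j$ with $\lambda_1\ge\dots\ge\lambda_i>0$, and $v,x_1,\dots,x_i$ are orthonormal.

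Fix a set $J\subseteq\{1,\dots,i\}$ of size $l\ge1$. For signs $s\in\{\pm1\}^J$ put

$$\theta=\Big(\sum_{j\in J}\frac1{\lambda_j}\Big)^{-1},\qquad u_s=\sqrt\theta\sum_{j\in J}\frac{s_j}{\sqrt{\lambda_j}}\,u_j. \tag{9}$$

Each $u_s$ is a unit vector, and $Vu_s=\sqrt{\theta l}\,x_s$ with $x_s=l^{-1/2}\sum_{j\in J}s_jx_j$. Average (3) over the vectors $u_s$. Then use (4) at the point $M_\rho$, with $\alpha t=c_\rho\rho\sqrt{\theta l}$. We obtain

$$\sigma\rho^2-o(\rho^2)\le\rho^2\,\theta l\,\bar C_l/t^2.$$

The Cauchy-Schwarz inequality gives $\theta\le l^{-2}\sum_{j\in J}\lambda_j$. Letting $\rho\to0$, we conclude that

$$\sigma\le\frac{\bar C_l}{l\,t^2}\sum_{j\in J}\lambda_j. \tag{10}$$

For $J=\{1,\dots,i\}$ the sum is $\mathrm{Tr}(X_i)\le t$. Since $g(X_i)=t\sigma$, this proves (7).

Now assume (Q). Averaging (3) over $u$ and $-u$ and letting $\rho\to0$ gives $\frac12Q((Vu)\odot v)\ge\sigma$ for every unit vector $u$. Let $B$ be the $i\times i$ matrix of $Q$ in the Frobenius-orthonormal system $x_j\odot v/\sqrt2$, and let $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_i)$. The inequality says that $\Lambda^{1/2}B\Lambda^{1/2}\succeq\sigma I$. Hence $B\succ0$ and $\Lambda\succeq\sigma B^{-1}$.

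By interlacing, the $j$-th largest eigenvalue of $B$ is at most $\eta_j$. So $\eta_i>0$ and

$$t\ge\mathrm{Tr}(\Lambda)\ge\sigma\,\mathrm{Tr}(B^{-1})\ge\sigma\sum_{j=1}^i\frac1{\eta_j},$$

which is (8). $\square$

If a solution has low rank, we can restrict $J$ to the small eigenvalues.

**Corollary 4.** *Let $X^*$ be any minimizer of rank at most $r$, and let $l=i-r\ge1$. Then*

$$f(X_i)-f^*\le\frac{\bar C_l}{2t^2}\sqrt{\frac rl}\;\|X_i-X^*\|_F^2.$$

*Proof.* We may assume $\sigma>0$. Let $D=X_i-X^*$, let $P$ be the orthogonal projection onto the kernel of $X_i$, and let $P'=I-P$. Since $GV=0$, we have $G=PGP$. Thus

$$f(X_i)-f^*\le-G\bullet X^*\le\sigma\,\mathrm{Tr}(PX^*P)\le\sigma\sqrt r\,\|PDP\|_F.$$

The matrix $P'DP'$ differs from $X_i$ by a matrix of rank at most $r$. The Eckart-Young theorem therefore gives $\sum_{j>r}\lambda_j\le\sqrt l\,\|P'DP'\|_F$. Apply (10) with $J=\{r+1,\dots,i\}$, and use $\|PDP\|_F\|P'DP'\|_F\le\frac12\|D\|_F^2$. $\square$

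For example, suppose that all minimizers have rank at most $r$, and that $f(X)-f^*$ is at least $\mu/2$ times the squared Frobenius distance from $X$ to the set of minimizers. Under (Q), Corollary 4 and Lemma 2(b) show that $X_i$ is exactly optimal once

$$i>r+\min\big\{r(\eta_1/\mu)^2,\ r^{1/3}(2\nu/\mu)^{2/3}\big\}.$$

Zhang (2022) proved a threshold of the first kind, with a better constant, under strong convexity. The second comes from the mean curvature.

Next we show that the nonlinear update need not be exact.

**Proposition 5.** *Let $f$ be twice continuously differentiable near $S_t$. Let $V\in\mathbb R^{n\times i}$ with $i\ge2$ and $X=VV^T\in S_t$. If $\|\nabla F(V)\|_F\le\delta_1$ and $\nabla^2F(V)\succeq-\delta_2I$ for some $\delta_1,\delta_2\ge0$, then*

$$g(X)\le\frac{\bar C_{i-1}}{i-1}+\frac{\delta_1\sqrt t+\delta_2t}2.$$

*Proof.* Put $l=i-1$. We have $\nabla f(X)\bullet X=\frac12\nabla F(V)\bullet V\le\delta_1\sqrt t/2$. It remains to show that $\sigma=\sigma(X)$ is at most $\delta_2/2+\bar C_l/(lt)$.

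Assume $\sigma>0$, and let $v$ be a unit eigenvector of $\nabla f(X)$ with eigenvalue $-\sigma$. Choose an $l$-dimensional subspace $U\subset\mathbb R^i$ on which $v^TVu=0$. Every unit vector $u\in U$ satisfies

$$-\delta_2\le\nabla^2F(V)[vu^T]=-2\sigma+\nabla^2f(X)[(Vu)\odot v]. \tag{11}$$

If $Vu=0$ for such a vector, we are done. Otherwise define $\theta$, $u_s$ and $x_s$ as in (9), using the singular value decomposition of $V$ restricted to $U$. Then $\theta\le t/l^2$.

Letting $\alpha\to0$ in (4) gives $\mathbb E_s\nabla^2f(Y)[x_s\odot v]\le2\bar C_l/t^2$ for $Y$ in the interior of $S_t$. By continuity this also holds for $Y=X$. Averaging (11) over the $u_s$ now yields $2\sigma-\delta_2\le2\theta l\,\bar C_l/t^2\le2\bar C_l/(lt)$. $\square$

If $\nabla^2F$ is Lipschitz on a convex neighborhood of the sublevel set, cubic regularization reaches such a point in $O(\delta_1^{-3/2}+\delta_2^{-3})$ descent steps (Nesterov & Polyak, 2006). The hidden constant depends on the Lipschitz constant and the initial error.

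### 4.4. Lower Bounds

We first show that the constants in (7) and (8) cannot be improved. The run below uses $\tilde\varepsilon=2C_f/((k+2)t)$, which is the accuracy that Laue prescribes for $k$ iterations.

**Proposition 6.** *Let $k\ge2$, let $\eta_1\ge\dots\ge\eta_k>0$, and let $0<\sigma<\theta:=(\sum_{j\le k}1/\eta_j)^{-1}$. There are an instance with $t=1$, satisfying (Q) with these $k$ largest eigenvalues, and a run of Algorithm 1 with $\tilde\varepsilon=2C_f/(k+2)$, such that*

$$f(X_k)-f^*\ge(1-1/k)\,\sigma .$$

*Proof.* Let $n=k+1$ and $p_j=\theta/\eta_j$, so that $p_1\le\dots\le p_k$ and $\sum_jp_j=1$. Define a convex function $\psi\ge0$ by $\psi(1)=0$ and

$$\psi'(z)=-\min\{\sigma,\ \tfrac12\eta_k\max(0,1-z)\}.$$

Since $\sigma<\theta\le\eta_k/k$, we have $\psi'(0)=-\sigma$ and $\psi(0)=\sigma-\sigma^2/\eta_k\ge(1-1/k)\sigma$.

Fix $0<\gamma<\min\{\eta_k/4,\ \eta_kp_1,\ \theta-\sigma\}$. Put $w_{an}=\eta_a$ for $a\le k$, and $w_{ab}=\eta_k$ for $a<b\le k$. Let

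$$f(X)=\sum_{a<b}w_{ab}X_{ab}^2+d(X),\qquad d(X)=\psi(X_{nn})+\frac\gamma2\sum_{j\le k}\big(X_{jj}+p_j(X_{nn}-1)\big)^2.$$

Then $f^*=0$, attained at $e_ne_n^T$. The gradient of $d$ is Lipschitz with constant $\eta_k/2+2\gamma\le\eta_k$. So (Q) holds with

$$Q(D)=2\sum_{a<b}w_{ab}D_{ab}^2+\eta_k\sum_aD_{aa}^2,$$

whose $k$ largest eigenvalues are $\eta_1,\dots,\eta_k$. As $S_1$ has Frobenius diameter $\sqrt2$, we get $C_f\le\eta_1$. The two points $\frac12(e_1\pm e_n)(e_1\pm e_n)^T$ show that $C_f=\eta_1$. Hence $\tilde\varepsilon\ge\eta_1/k\ge\theta$.

We claim that $V_i=[\sqrt{p_1}e_1,\dots,\sqrt{p_i}e_i]$, for $0\le i\le k$, is a valid run. The gradient $G=\nabla f(X_i)$ is diagonal, with

$$G_{jj}=0\ \ (j\le i),\qquad G_{jj}=-\gamma p_j\ \ (i<j\le k),\qquad G_{nn}=-\sigma-\gamma\sum_{i<j\le k}p_j^2.$$

All these entries lie in $(-\theta,0]$. So for $i<k$ ApproxEV may return $e_{i+1}$, and then $\alpha=1$, $\beta=p_{i+1}$ is optimal. The rank-1 update thus produces $V_{i+1}$.

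It remains to check that each $V_i$ is a local minimum. Let $W\in\mathbb R^{n\times i}$ have rows $z_1^T,\dots,z_n^T$. Using the convexity of $d$ and dropping nonnegative terms,

$$F(W)-F(V_i)\ge\sum_{b>i}z_b^T\Big(\sum_{a\le i}w_{ab}z_az_a^T+G_{bb}I\Big)z_b.$$

At $W=V_i$ the matrix in parentheses is diagonal, with entries $w_{ab}p_a+G_{bb}$. These are at least $\eta_kp_1-\gamma>0$ for $b\le k$, and at least $\theta-\sigma-\gamma>0$ for $b=n$. The matrices therefore stay positive definite near $V_i$, which proves the claim. Finally, $f(X_k)=\psi(0)$. $\square$

Letting $\sigma\to\theta$ shows that (8) is sharp up to the factor $1-1/k$ for all $\eta_1\ge\dots\ge\eta_k>0$. If these numbers are equal, then $\theta=\eta_1/k\ge\bar C_k/k$, so the same holds for (7).

The last proposition shows that the rate $1/i^2$ is optimal and that it is due to the nonlinear update. Both parts adapt the standard sparsity lower bound (Clarkson, 2008; Jaggi, 2013).

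**Proposition 7.** *Let $k\ge1$.*

*(a) There is an instance with $t=1$, satisfying (M) with $L=1$ and (Q) with $\nu=1$, on which every $X\succeq0$ of rank at most $k$ has error at least $1/(16k^2)$.*

*(b) There is an instance with $t=1$, satisfying (M) with $L=2$ and (Q) with $\nu=2$, whose gradient is always diagonal, and on which every $X\succeq0$ supported on $k$ coordinates has error at least $1/(4(k+1))$.*

*Proof.* (a) Let $n=2k$. Draw a symmetric matrix $A$ as follows. Choose $c$ uniformly modulo $n$, put independent random signs on the unordered pairs $\{a,b\}$ with $a+b\equiv c$ (allowing $a=b$), and put zeros elsewhere. Then $A^2=I$, and

$$Q(D):=\mathbb E(A\bullet D)^2=\frac1n\Big(\sum_aD_{aa}^2+4\sum_{a<b}D_{ab}^2\Big)\ge\frac{\|D\|_F^2}n.$$

The function $f(X)=\frac12Q(X-I/n)$ has $L=\nu=1$ and $f^*=0$. The equation $\nabla f(X)\bullet X=0$ gives $\mathrm{Tr}(X)/n^2=Q(X)\ge\mathrm{Tr}(X)^2/n^2$, so $t=1$ is valid. If $X$ has rank at most $k$, then $\|X-I/n\|_F^2\ge k/n^2$. Hence $f(X)\ge k/(2n^3)=1/(16k^2)$.

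(b) Let $n=2k+1$ and

$$f(X)=\tfrac12\sum_aX_{aa}^2+\tfrac12(\mathrm{Tr}(X)-1)^2.$$

The matrices $e_ae_a^T$ and $I$ give (Q) with $\nu=2$. The identity $\sum_aX_{aa}^2=\mathbb E_s(\mathrm{Diag}(s)\bullet X)^2$ gives (M) with $L=2$. Again $\nabla f(X)\bullet X=0$ forces $\mathrm{Tr}(X)\le1$. The minimum of $f$ over matrices supported on $l$ coordinates is $1/(2(l+1))$. Comparing $l=k$ with $l=n$ proves the claim. $\square$

On instance (b), an exact eigenvector routine may always return a coordinate vector. Hazan's algorithm then has error at least $1/(4(k+1))$ after $k$ steps, even if it optimizes over all positive semidefinite matrices on the span of these vectors. Algorithm 1 has error at most $4/k^2$.

## 5. Discussion

The error of the hybrid algorithm is governed by an average of the curvature over as many directions as the factor has columns. The resulting bound is at least as good as Laue's for every $i\ge2$, and under (M) it lowers the iteration count from $O(1/\varepsilon)$ to the optimal $O(1/\sqrt\varepsilon)$. By Proposition 6, no better order than $1/i$ holds in terms of $C_f$ alone.

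Like Laue's theorem, our bounds count outer iterations, and hence rank and storage. We do not claim a smaller total running time. The nonlinear update must also be able to leave saddle points. On instance (b) of Proposition 7, plain gradient steps on $V$ never change a zero row, so they stay at the rate $1/i$. An implementation that aims for the faster rate should therefore use a local solver with a second-order guarantee, as in Proposition 5.

## References

Allen-Zhu, Z., Hazan, E., Hu, W., and Li, Y. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *NIPS*, 2017.

arXiv:2612.40367. The Grothendieck landscape for a class of SDPs. Preprint.

Boumal, N., Voroninski, V., and Bandeira, A. S. The non-convex Burer-Monteiro approach works on smooth semidefinite programs. In *NIPS*, 2016.

Burer, S. and Monteiro, R. D. C. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95(2):329–357, 2003.

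Clarkson, K. L. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. In *SODA*, 2008.

Ding, L., Fei, Y., Xu, Q., and Yang, C. Spectral Frank-Wolfe algorithm: Strict complementarity and linear convergence. In *ICML*, 2020.

Garber, D. Faster projection-free convex optimization over the spectrahedron. In *NIPS*, 2016.

Garber, D. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

Hazan, E. Sparse approximate solutions to semidefinite programs. In *LATIN*, 2008.

Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20(5):2327–2351, 2010.

Lan, G. and Zhou, Y. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 26(2):1379–1409, 2016.

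Laue, S. A hybrid algorithm for convex semidefinite optimization. In *ICML*, 2012. arXiv:1206.4608.

McRae, A. D. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *COLT*, 2017.

Monteiro, R. D. C., Sujanani, A., and Cifuentes, D. A low-rank augmented Lagrangian method for large-scale semidefinite programming based on a hybrid convex-nonconvex approach. arXiv:2401.12490, 2024.

Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9:141–160, 1998.

Nesterov, Y. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108(1):177–205, 2006.

Zhang, G., Fattahi, S., and Zhang, R. Y. Preconditioned gradient descent for overparameterized nonconvex Burer-Monteiro factorization with global optimality certification. *J. Mach. Learn. Res.*, 24, 2023.

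Zhang, R. Y. Improved global guarantees for the nonconvex Burer-Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

Zhang, X., Yu, Y., and Schuurmans, D. Accelerated training for matrix-norm regularization: A boosting approach. In *NIPS*, 2012.
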